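# A CAPPED HELLINGER DIVERGENCE SETS THE MONITOR DEGREE FOR AUDITING PROXY-SCORE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimization KL prices the baseline data needed to audit an optimized policy, but what prices the complexity of the monitor? We study monitors whose features each read at most $k$ coordinates of an episode, under a baseline with independent coordinates. For every product policy, the worst-case hidden target change falls from nearly maximal to nearly zero at $k=M\pm O(1+\sqrt M)$. Here $M$ is a sum of explicit capped Hellinger divergences, and its ratio to KL can be arbitrarily close to $0$ or to $2$. For identically distributed coordinates with equivalent laws, we determine the Gaussian transition profile without moment assumptions. For Gaussian score tilts with KL $d$, the polynomial degree needed for error $\tau$ is $d+\sqrt{2d}\,\Phi^{-1}(1-\tau)+o(\sqrt d)$. This closes the gap between the previously stated leading constants $1/(2\log3)$ and $2e$. Finally, we identify the largest additive proxy score that any policy, product or not, can reach while remaining representable at a given degree. The lower bounds come from explicit invisible targets built from Blaschke products.

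## 1 INTRODUCTION

A policy optimized against a proxy can change a target in ways that a monitor cannot predict. Anonymous (2027) separate two obstacles to measuring that change. The access barrier concerns whether baseline data cover optimized behavior. The representation barrier concerns whether the monitor's features approximate the likelihood ratio $W=dq/d\mu$ in $L^1(\mu)$, where $\mu$ and $q$ are the baseline and optimized laws. In their Gaussian example both obstacles scale with the KL divergence $d$: the log archive size is about $d$, and the required polynomial degree is $\Theta(d)$.

This suggests that one number prices both barriers. Episodes, however, have many parts, such as steps, subtasks, or rollouts, and a feature's natural degree is the number of parts it examines together. We ask: *how many parts must a monitor read jointly, and which divergence sets that number?*

The answer is not KL. Each coordinate's likelihood ratio splits into the square of a bounded function and an excess. The square costs twice the variance of that function, and the excess costs its mass. We prove that no signed combination of features does better at leading order. The resulting price happens to equal KL for Gaussian shifts.

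**Contributions.**

1. **A degree law (§4.1).** For arbitrary product laws, we locate the required degree within a square-root window. The constants do not depend on the number of coordinates, their alphabets, or their laws.
2. **A window law (§4.2).** We determine the transition profile for equivalent iid laws and for Gaussian score polynomials.
3. **A frontier for arbitrary policies (§5).** Beyond an explicit proxy level, one invisible target works against every policy. Below that level, some policy is representable. Exponential tilts can lie strictly inside this frontier.

## 2 Related Work

**Representation barriers.** The audit model and its $L^1$ duality come from Anonymous (2027, Theorem 3). Their Corollary A.2 places the Gaussian degree asymptotically between $d/(2\log 3)$ and $2ed$, for tolerances below $1/4$. Fitas (2026) uses the same type of duality and computes an exact gap for best-of-$N$ audits. Neither result concerns features with bounded interaction order on general product spaces.

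**Where polynomials concentrate.** A degree-$k$ polynomial times $e^{-x^2/2}$ essentially lives on $|x|\le\sqrt{2k}$ (Mhaskar & Saff, 1987). This classical fact already points to the leading constant $1$ in our Gaussian result. On the uniform cube, Polyanskiy & Samorodnitsky (2019) determine where the square of a low-degree polynomial can concentrate, and Weinberger (2026) sharpens the remainder. Their curve at degree $k/2$ agrees with our fair-bit threshold. Our lower bounds apply to all signed features and all product laws.

**Limited independence and tail spaces.** Benjamini et al. (2012) bound the probability that $k$-wise independent bits all equal one. Their bound changes behavior at the threshold in our second example (§6). The corresponding lower bound of Peled et al. (2011) loses an exponential factor at linear degree. Our invisible targets lie in the tail spaces studied by Heilman et al. (2017). The low-degree method for testing projects likelihood ratios in $L^2$ (Kunisky et al., 2022), which is a different approximation problem.

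**Borrowed tools.** Our approximants and witnesses form an analytic disc in $L^1$ and a supporting functional along its boundary. This pairing follows Lempert's (1981) stationary discs. Squared linear factors and Blaschke factors also occur in the complex geodesics of the $\ell^1$ ball (Jarnicki et al., 1993). The smoothing kernel in Appendix B is due to Bohman (1960).

## 3 Local Monitors: A Square-Root View

**Episodes and features.** An episode is $O=(O_1,\dots,O_N)$, with baseline law $\mu=\bigotimes_i\mu_i$ on a product of standard Borel spaces. Let $q\ll\mu$ and $W=dq/d\mu$. Let $V_k\subset L^1(\mu)$ be the closed span of the functions that depend on at most $k$ coordinates. It contains the integrable degree-$k$ polynomials in an additive score, and every bounded feature computed by adaptively inspecting $k$ coordinates. Define

$$e_k(q)=\inf_{v\in V_k}\mathbb E_\mu|W-v|\in[0,1],\qquad k^*(\tau)=\min\{k:e_k(q)\le\tau\}.$$

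**Invisible targets.** Call a bounded real function $h$ *$k$-invisible* if $\mathbb E_\mu[vh]=0$ for all $v\in V_k$. Then $\mathbb E_qh=\mathbb E_\mu[(W-v)h]$, so

$$\mathbb E_qh\le\|h\|_\infty\,e_k(q).\tag{1}$$

If $|h|\le1$ and $0\le\rho\le\frac12$, the target $\frac12-\rho h$ has the same baseline feature–target moments as the constant $\frac12$. Optimization nevertheless lowers its mean by $\rho\,\mathbb E_qh$. By the duality cited above, the largest such loss is exactly $\rho\,e_k(q)$. The proofs of our theorems need only (1).

**The capped Hellinger divergence.** Put $\phi(a)=2a/(1+a)$ on $[-1,1]$, with $\phi(-1)=-\infty$. For single-coordinate laws $p\ll\nu$, define

$$\kappa(p\|\nu)=\sup\{\mathbb E_p\,\phi(a):\ a\text{ measurable},\ |a|\le1,\ \mathbb E_\nu a=0\}.\tag{2}$$

This is convex in $p$ and lies in $[0,1]$. Write $w=dp/d\nu$, let $B=\mathbb E_\nu\sqrt w$ be the Hellinger affinity, and let $D$ denote KL divergence.

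**Proposition 1 (Square-plus-excess decomposition).**

*(a) There are a constant $c\in[0,1]$ and functions $a,b$ of $w$ such that*

$$w=c(1+a)^2+b,\qquad |a|\le1,\quad\mathbb E_\nu a=0,\quad b\ge0,\quad b=0\text{ on }\{a<1\}.\tag{3}$$

*(b) For any such decomposition, $a$ attains (2), and*

$$\kappa=2c\,\mathbb E_\nu a^2+\mathbb E_\nu b,\qquad \mathbb E_p\,\phi(a)^2\le2\kappa.$$

*(c) We have $1-B^2\le\kappa\le2(1-B^2)\le2D(p\|\nu)$. If $w\le4B^2$, then $\kappa=2(1-B^2)$.*

When $c>0$, condition (3) says that $1+a=\min\{\sqrt{w/c},2\}$ and $b=(w-4c)_+$. Thus $1+a$ is the square-root likelihood ratio, rescaled and capped at $2$. One scalar equation, $\mathbb E_\nu a=0$, determines the scale.

## 4 The Degree Barrier

### 4.1 Product Policies

At what degree does a product policy become representable? This class includes every exact exponential tilt of an additive proxy score.

**Theorem 1 (Degree law).** *Let $q=\bigotimes_iq_i$ with $q_i\ll\mu_i$, and put $M=\sum_i\kappa(q_i\|\mu_i)$.*

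*(a) If $k<M$, then*
$$e_k(q)\ge1-\frac{2\pi^2M}{(M-k)^2}.$$

*(b) If $k>M$, some nonnegative $v\in V_k$ satisfies*
$$e_k(q)\le\mathbb E_\mu|W-v|\le2\exp\Big(-\frac{(k-M)^2}{4(k+M)}\Big).$$

*Consequently, for each $\tau\in(0,1)$ there is a constant $C_\tau$, depending only on $\tau$, with $|k^*(\tau)-M|\le C_\tau(1+\sqrt M)$.*

The upper bound truncates the square roots in (3). The lower bound uses the Blaschke product $\prod_i(z+a_i)/(1+a_iz)$, where $a_i=a_i(O_i)$. Each term in its coefficient of $z^{N-n}$ contains at least $n$ mean-zero factors, so that coefficient is invisible below degree $n$. The product also has modulus one on the unit circle. Averaging it near $z=1$ therefore gives a target that is both bounded and invisible.

### 4.2 The Transition Window

How does hidden target change decline inside the window? Let $\Phi$ be the standard normal distribution function.

**Theorem 2 (Window law).** *Fix $x\in\mathbb R$ and $\tau\in(0,1)$.*

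*(a) (Identical coordinates) Let $p\ne\nu$ be mutually absolutely continuous, $\mu=\nu^N$, and $q=p^N$. Put $\kappa=\kappa(p\|\nu)$ and $\sigma^2=\operatorname{Var}_p\phi(a)$. Then $\sigma^2=\kappa(2-\kappa)-\mathbb E_\nu b>0$. If $k=N\kappa+x\sigma\sqrt N+o(\sqrt N)$, then $e_k(q)\to1-\Phi(x)$. Hence*

$$k^*(\tau)=N\kappa+\sigma\sqrt N\,\Phi^{-1}(1-\tau)+o(\sqrt N).$$

*(b) (Gaussian score polynomials) Let the score $X$ have laws $\mu=\mathcal N(0,1)$ and $q=\mathcal N(t,1)$, put $d=t^2/2$, and take $V_k=\operatorname{span}\{1,X,\dots,X^k\}$. If $t\to\infty$ and $k=d+x\sqrt{2d}+o(\sqrt d)$, then $e_k(q)\to1-\Phi(x)$. Hence*

$$k^*(\tau)=d+\sqrt{2d}\,\Phi^{-1}(1-\tau)+o(\sqrt d).$$

Part (a) allows infinite KL. Its proof assigns each episode the degree requirement $T=\sum_i\phi(a(O_i))$ and shows that $e_k(q)=q(T>k)+o(1)$. In the Gaussian model, $\log W$ plays the role of $T$. This explains why one quantity prices both barriers there.

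## 5 The Proxy-Score Frontier

Can a policy with dependent coordinates earn more proxy score at the same monitor degree? Let $\mu=\nu^N$, let $f$ be bounded and measurable, and take the proxy $S=N^{-1}\sum_if(O_i)$. Define

$$\Gamma(\alpha)=\sup\{\mathbb E_pf:\ p\ll\nu,\ \kappa(p\|\nu)\le\alpha\}.$$

**Theorem 3 (Representation frontier).** *Fix $\alpha\in(0,1)$ and $\epsilon>0$, and let $k=\lfloor\alpha N\rfloor$.*

*(a) (Achievability) There is $p\ll\nu$ with $\mathbb E_pf>\Gamma(\alpha)-\epsilon$ such that $e_k(p^N)$ tends to zero exponentially in $N$.*

*(b) (One target for all policies) There is $C=C(\nu,f,\alpha,\epsilon)$ such that, for each $N$, some $k$-invisible $h$ with $|h|\le1$ satisfies*

$$h\ge\mathbf 1\{S\ge\Gamma(\alpha)+\epsilon\}-CN^{-2}\qquad\mu\text{-almost surely}.$$

*In particular, every $q\ll\mu$ obeys $e_k(q)\ge q\big(S\ge\Gamma(\alpha)+\epsilon\big)-CN^{-2}$.*

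*(c) (Optimal policies) Suppose $w=dp/d\nu$ is proportional to $(\lambda-f)^{-2}$, where $\lambda>\sup f$, and $w<4B^2$. Then $\Gamma(\kappa(p\|\nu))=\mathbb E_pf$. Unless $f$ takes at most two values almost surely, an exponential tilt with the same mean score has strictly larger $\kappa$.*

The target in (b) is chosen before the policy, so the bound holds for any training procedure. The condition $w<4B^2$ in (c) holds for all sufficiently large $\lambda$. In that range, the policy that minimizes KL at a given proxy gain is generally not the easiest one to monitor.

## 6 Worked Examples

How far apart can the two barriers be? The following values come from Proposition 1.

| Change in one coordinate | Degree price $\kappa$ | KL |
|---|---|---|
| A fair sign acquires mean $\beta$ | $1-\sqrt{1-\beta^2}$ | $\beta^2/2+O(\beta^4)$ |
| An event of mass $\epsilon\le\frac12$ is conditioned away | $2\epsilon$ | $-\log(1-\epsilon)$ |
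| A bit's mean rises from $\epsilon<\frac12$ to $p_1\ge4\epsilon(1-\epsilon)$ | $\dfrac{p_1-2\epsilon}{1-2\epsilon}$ | $p_1\log(1/\epsilon)+O(1)$ |

The first two rows satisfy $w\le4B^2$. In the third, $a(1)=1$ and $a(0)=-\epsilon/(1-\epsilon)$.

**Suppression and amplification.** As $\epsilon\to0$, the ratio $\kappa/D$ tends to $2$ in the second row and, for fixed $p_1$, to $0$ in the third. Suppressing rare behavior therefore costs the most degree per nat that Proposition 1 allows. Making very rare behavior common can create an arbitrarily large access barrier at bounded degree per coordinate.

**The noise operator.** In the first row, $\sigma=|\beta|$ for $0<|\beta|<1$. By duality and translation invariance, $e_k(q)$ is the $L^\infty$ norm of the noise operator $T_\beta$ restricted to functions with no Fourier coefficients at levels $0,\dots,k$. Theorem 2 shows that this norm has a Gaussian cutoff at $N(1-\sqrt{1-\beta^2})$, with width $|\beta|\sqrt N$.

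## 7 Discussion and Limitations

**Practical implications.** For product policies, a KL budget $d$ guarantees representation at degree about $2d$. It gives no corresponding lower bound. The divergence $\kappa$ supplies both bounds and depends only on the law of the single-coordinate likelihood ratio.

**Limitations.** The baseline coordinates must be independent. This covers independent rollouts or subtasks with arbitrary internal structure, but not the dependent tokens of one autoregressive trace. The targets are worst-case and may depend on every coordinate. Invisibility concerns baseline feature–target moments, so a monitor may detect that the policy changed while being unable to infer the target change. Degree measures interaction order, not the number of features or the cost of fitting them. We report no experiments.

## AI USE STATEMENT

This paper was developed and written by an AI model. The proofs appear in full below and have not been machine-checked.

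## A COMMON SETUP AND ELEMENTARY TOOLS

This appendix proves Proposition 1 and two lemmas. Appendices B, C, and D prove Theorems 1, 2, and 3. Throughout, $z=e^{i\theta}$, norms are taken under $\mu$, and $0\cdot\infty=0$.

### A.1 Proof of Proposition 1

**(a)** Suppose $\nu(w>0)>\frac12$. The function $c\mapsto\mathbb E_\nu\min\{\sqrt{w/c},2\}$ is continuous on $(0,1]$. It tends to $2\nu(w>0)>1$ as $c\downarrow0$ and is at most $1$ at $c=1$. Choose $c$ where it equals $1$, and put $a=\min\{\sqrt{w/c},2\}-1$ and $b=(w-4c)_+$.

Otherwise take $c=0$ and $b=w$. Put $a=1$ on $\{w>0\}$ and $a=-\nu(w>0)/\nu(w=0)$ elsewhere.

**(b)** By (3), $w=0$ on $\{a=-1\}$, and

$$w\phi(a)=2ca(1+a)+b,\qquad w\phi(a)^2\le4ca^2+b,\tag{4}$$

with equality in the second relation where $w>0$. Thus $\mathbb E_p\phi(a)=2c\,\mathbb E_\nu a^2+\mathbb E_\nu b$, and $\mathbb E_p\phi(a)^2$ is at most twice this.

For optimality, let $a'$ be feasible in (2). We claim that

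$$w\phi(a')\le w\phi(a)+2c(a'-a).$$

Where $a>-1$, this follows from concavity of $\phi$, since $w\phi'(a)=2c+b/2$ and $b(a'-a)\le0$. Where $a=-1$, it reads $0\le2c(a'+1)$. Integrating under $\nu$ proves optimality.

**(c)** The arithmetic–geometric mean inequality gives $w\phi(a)\le2(\sqrt w-B)^2+2B^2a$. Hence $\kappa\le2(1-B^2)$. If $w\le4B^2$, the decomposition $(c,a,b)=(B^2,\sqrt w/B-1,0)$ gives equality.

Next, $(\sqrt w-\sqrt c)^2\le ca^2+b$. This is an equality on $\{a<1\}$ and follows from $w=4c+b$ on $\{a=1\}$. Therefore $1-B^2=\operatorname{Var}_\nu\sqrt w\le\kappa$.

Finally, Jensen's inequality gives $B=\mathbb E_pw^{-1/2}\ge e^{-D(p\|\nu)/2}$, so $1-B^2\le D(p\|\nu)$. □

### A.2 Blaschke factors

Define $u(a,\theta)=(1+a\bar z)/(1+az)$ for $|a|<1$, and $u(\pm1,\theta)=\pm\bar z$. Then $|u|=1$. For every $a\in[-1,1]$ we have the absolutely convergent expansion

$$z\,u(a,\theta)=a+(1-a^2)\sum_{j\ge1}(-a)^{j-1}z^j.\tag{5}$$

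**Lemma A.1 (Phase estimates).** *Let $a\in(-1,1]$, $\phi=\phi(a)$, and $\psi=1-\phi=(1-a)/(1+a)$. For all real $\theta$,*

$$|u(a,\theta)-1+i\phi\sin\theta|\le\phi^2\theta^2/2,\tag{6}$$

$$|u(a,\theta)-e^{-i\phi\theta}|\le C_0|\theta|^3/(1+a)^3,\tag{7}$$

*where $C_0$ is absolute. For $|\theta|\le1$, $z\,u(a,\theta)=\exp\{2i\arctan(\psi\tan\frac\theta2)\}$.*

*Proof.* The case $a=1$ is immediate. Otherwise $u=\bar Q/Q$, where

$$Q=\frac{1+az}{1+a}=1+\tfrac\phi2(z-1)=e^{i\theta/2}\big(\cos\tfrac\theta2-i\psi\sin\tfrac\theta2\big).$$

This gives the arctangent formula and the identity $u-1+i\phi\sin\theta=i\phi\sin\theta\,(Q-1)/Q$. Since $|Q-1|=|\phi\sin\frac\theta2|$ and $|Q|\ge|\cos\frac\theta2|$, its modulus is at most $2\phi^2\sin^2\frac\theta2$. This proves (6).

For $|\theta|\le1$, the difference $2\arctan(\psi\tan\frac\theta2)-\psi\theta$ is $O((\psi+\psi^3)|\theta|^3)$. As $\max\{1,\psi\}\le2/(1+a)$, (7) follows. For $|\theta|>1$, it holds whenever $C_0\ge16$. □

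### A.3 Invisible targets

A *filter* is a pair $(\xi,\chi)$ such that $\xi\in L^1(\mathbb R)$ and $\chi(y)=\int e^{-isy}\xi(s)\,ds$ is real. Every real $\chi\in C_c^\infty$ belongs to a filter with $\xi$ a Schwartz function.

**Lemma A.2 (Filtered Blaschke products).** *Let $a_i=a_i(O_i)\in[-1,1]$ have baseline mean zero, and put $H_\theta=\prod_iu(a_i,\theta)$. Fix a filter, a center $n_0\in\mathbb R$, and a scale $\ell>0$. If $\chi((n-n_0)/\ell)=0$ for all integers $n\le k$, then*

$$h=\int H_{s/\ell}\,e^{isn_0/\ell}\,\xi(s)\,ds\tag{8}$$

*is $k$-invisible, and $|h|\le\int|\xi|$.*

*Proof.* The bound holds because $|H_\theta|=1$. Multiplying the series (5) gives $H_\theta=\sum_{n\le N}A_nz^{-n}$, absolutely convergent at each episode. Hence

$$h=\sum_{k<n\le N}\chi\big((n-n_0)/\ell\big)A_n.$$

Each $A_n$ is a finite sum of bounded real products. Such a product takes the coefficient of $z^{j_i}$ in (5) from coordinate $i$, with $\sum_ij_i=N-n$. At least $n$ of the $j_i$ vanish, and each of those coordinates contributes the factor $a_i$.

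If $v$ depends on at most $k<n$ coordinates, one of these mean-zero factors is independent of $v$ and of all the other factors. Thus $\mathbb E_\mu[vA_n]=0$. □

## B COMPLETE PROOFS: THE DEGREE LAW

Let $(c_i,a_i,b_i)$ decompose $dq_i/d\mu_i$ as in (3), and write $\kappa_i=\kappa(q_i\|\mu_i)$.

**Proof of Theorem 1: lower bound.** By (6) and Proposition 1(b),

$$|\mathbb E_{q_i}u(a_i,\theta)-1+i\kappa_i\sin\theta|\le\kappa_i\theta^2.$$

For all real $\theta$, we have $|\theta-\sin\theta|\le\theta^2/2$ and $|e^{-i\kappa_i\theta}-1+i\kappa_i\theta|\le\kappa_i\theta^2/2$. Hence $|\mathbb E_{q_i}u(a_i,\theta)-e^{-i\kappa_i\theta}|\le2\kappa_i\theta^2$. Both terms lie in the unit disc, so independence and telescoping give

$$|\mathbb E_qH_\theta-e^{-iM\theta}|\le2M\theta^2.\tag{9}$$

Let $f_0(y)=\sqrt2\cos(\pi y)\mathbf 1\{|y|\le\frac12\}$, and take $\xi=|\widehat{f_0}|^2/(2\pi)$ and $\chi=f_0*f_0$. By Plancherel's theorem, $\xi$ is a probability density with second moment $\int(f_0')^2=\pi^2$. Also, $\chi$ vanishes outside $(-1,1)$.

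Lemma A.2 with $n_0=M$ and $\ell=M-k$ gives a $k$-invisible $h$ with $|h|\le1$. By (9), $\mathbb E_qh\ge1-2\pi^2M/\ell^2$. Apply (1). □

**Proof of Theorem 1: upper bound.** For $I\subset\{1,\dots,N\}$, put

$$F_I=\prod_{i\in I}b_i\prod_{i\notin I}c_i,\qquad R_I=\prod_{i\notin I}(1+a_i)=\sum_{A\subset I^c}\prod_{i\in A}a_i.$$

Then $W=\sum_IF_IR_I^2$. Let $\widetilde R_I$ retain the terms with $|I|+2|A|\le k$, and set $v=\sum_IF_I\widetilde R_I^{\,2}$. This is a nonnegative element of $V_k$.

The terms of $R_I$ are orthogonal, so $\|R_I+\widetilde R_I\|_2\le2\|R_I\|_2$. They are also independent of $F_I$. Two applications of Cauchy–Schwarz give

$$\|W-v\|_1\le2\Big(\sum_I\mathbb E_\mu F_I\,\|R_I-\widetilde R_I\|_2^2\Big)^{1/2}\Big(\sum_I\mathbb E_\mu F_I\,\|R_I\|_2^2\Big)^{1/2}.$$

The second sum is $\mathbb E_\mu W=1$. To evaluate the first, let $J_i$ be independent variables taking the values $0,1,2$ with probabilities $c_i$, $\mathbb E_\mu b_i$, and $c_i\mathbb E_\mu a_i^2$. These sum to one by (3), and $\mathbb EJ_i=\kappa_i$. By orthogonality, the first sum equals $\mathbb P(\sum_iJ_i>k)$.

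Chernoff's inequality states that a sum of independent $[0,1]$ variables with total mean $y_0$ exceeds $y>y_0$ with probability at most $\exp\{-(y-y_0)^2/(y+y_0)\}$. Applied to the $J_i/2$, it bounds the first sum by $\exp\{-(k-M)^2/(2(k+M))\}$. □

## C COMPLETE PROOFS: THE WINDOW LAW

Let $Z$ be standard normal. We use filters with $\chi\in C_c^\infty$ and $0\le\chi\le1$. It suffices to prove two claims:

- **Upper bound.** If $\operatorname{supp}\chi\subset(-\infty,x)$, then $\limsup e_k(q)\le1-\mathbb E\chi(Z)$.
- **Lower bound.** If $\operatorname{supp}\chi\subset(x,\infty)$, then $\liminf e_k(q)\ge\mathbb E\chi(Z)$.

Letting $\chi$ increase to the indicator of the half-line then gives $e_k(q)\to1-\Phi(x)$. The formulas for $k^*$ follow from monotonicity in $k$.

### C.1 Identical coordinates

Here $w>0$ almost surely, so $r:=1+a>0$. Equality in (4) gives the formula for $\sigma^2$. If $\sigma=0$, then $a$ is constant and hence zero, which forces $p=\nu$. Since $\phi(a)=2-2/r$, we also have $\mathbb E_pr^{-2}<\infty$.

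Put $n_0=N\kappa$, $\ell=\sigma\sqrt N$, and $T=\sum_i\phi(a_i)$. A subscript $i$ denotes evaluation at $O_i$. Under $q$, the variable $Z_N=(T-n_0)/\ell$ converges in law to $Z$.

**Proof: upper bound.** Define

$$G_\theta=\prod_i\big[c(1+za_i)^2+zb_i\big]=\sum_{n\ge0}v_nz^n.$$

Each factor has the constant $c$ as its $z^0$ coefficient, so $v_n\in V_n$. For large $N$, therefore,

$$v=\int G_{s/\ell}\,e^{-isn_0/\ell}\,\overline{\xi(s)}\,ds=\sum_n\chi\big((n-n_0)/\ell\big)v_n\in V_k.\tag{10}$$

Put $w_\theta=c|1+za|^2+b=w-2ca(1-\cos\theta)$. This is a probability density under $\nu$. Checking $a<1$ and $a=1$ separately shows that

$$c(1+za)^2+zb=w_\theta\,\overline{u(a,\theta)}.$$

Hence $G_\theta=W_\theta\overline{H_\theta}$, where $W_\theta=\prod_iw_\theta(O_i)$.

Fix $s$ and let $\theta=s/\ell$. Since $|w_\theta-w|\le\theta^2$, we have $(\sqrt{w_\theta}-\sqrt w)^2\le\theta^2\min\{1,\theta^2/w\}$. Subadditivity of squared Hellinger distance and dominated convergence give

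$$\|W_\theta-W\|_1^2\le4N\theta^2\,\mathbb E_\nu\min\{1,\theta^2/w\}\to0.$$

By (7),

$$\mathbb E_q|H_\theta-e^{-i\theta T}|\le\mathbb E_p\big[N\min\{2,C_0|\theta|^3r^{-3}\}\big]\to0.$$

Indeed, the integrand tends to zero pointwise and is at most a constant times $N\theta^2r^{-2}=s^2\sigma^{-2}r^{-2}$.

Thus $\|G_\theta-We^{i\theta T}\|_1\to0$ for each $s$, and this norm is at most $2$. Dominated convergence in (10) gives $\|v-W\chi(Z_N)\|_1\to0$. Hence $\|W-v\|_1\to1-\mathbb E\chi(Z)$. □

**Proof: lower bound.** The function $\xi$ is no longer a probability density, so we must bound the target uniformly by another argument. Coordinates with $a$ close to $-1$ have nonlinear phases. We damp them by randomization.

**Step 1: a mean-preserving modification.** Let $L=\{r<N^{-1/12}\}$, so $\nu(L)\to0$. Choose $\eta=\eta_N\to0$ with

$$N\eta^2\to\infty,\qquad N\eta^2\nu(L)\to0.$$

Put $r'=\sqrt{r^2+\eta^2}$ on $L$ and $r'=r$ elsewhere. For large $N$, $r'\le2$. Let $\gamma=1-r/r'$. On $L$,

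$$\frac{\eta^2}{2r'^2}\le\gamma\le\frac{\eta^2}{r'^2}.\tag{11}$$

Given $O$, independently set $\tilde a_i=-1$ with probability $\gamma_i$, and $\tilde a_i=r_i'-1$ otherwise. Then $\mathbb E[\tilde a_i\mid O]=a_i$. Apply Lemma A.2 on the enlarged product space and average over the extra randomness. For large $N$ this gives the $k$-invisible function

$$h=\int\prod_iY_i(s/\ell)\,e^{isn_0/\ell}\xi(s)\,ds,\qquad Y_i(\theta)=(1-\gamma_i)\,u(r_i'-1,\theta)-\gamma_ie^{-i\theta}.$$

Define $h^\circ$ by the same integral, with $Y_i$ replaced by

$$Y_i^\circ(\theta)=(1-\gamma_i)e^{-i\phi(r_i'-1)\theta}-\gamma_ie^{-i\theta}.$$

Expanding the product shows that

$$h^\circ=\mathbb E\big[(-1)^J\chi\big((\widetilde T-n_0)/\ell\big)\,\big|\,O\big],$$

where $J=\#\{i:\tilde a_i=-1\}$ and $\widetilde T=J+\sum_{i:\tilde a_i>-1}\phi(\tilde a_i)$. In particular, $|h^\circ|\le1$.

**Step 2: uniform comparison.** Fix $s$ and let $\theta=s/\ell$, so $|\theta|/\eta\to0$. By (7), the coordinates with $O_i\notin L$ satisfy

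$$\sum_{i:O_i\notin L}|Y_i-Y_i^\circ|\le C_0N^{5/4}|\theta|^3\to0.$$

For $O_i\in L$, put $\zeta_i=\gamma_i(1-\gamma_i)$. By Lemma A.1, both $zY_i$ and $zY_i^\circ$ have the form $(1-\gamma_i)e^{i\omega}-\gamma_i$ with $\omega=O(|\theta|/\eta)$. For large $N$ we have $\cos\omega\ge0$, so both moduli are at most $\sqrt{1-2\zeta_i}\le1-\zeta_i$. Moreover, (7), (11), and $r_i'\ge\eta$ give

$$|Y_i-Y_i^\circ|\le C_0(1-\gamma_i)|\theta|^3/r_i'^3\le2C_0(|\theta|/\eta)^3\zeta_i.$$

Telescope the products, using $\sum_i\zeta_i\prod_{j<i}(1-\zeta_j)\le1$ over the coordinates in $L$. Uniformly over episodes,

$$\Big|\prod_iY_i-\prod_iY_i^\circ\Big|\le C_0N^{5/4}|\theta|^3+2C_0(|\theta|/\eta)^3\to0.$$

The left side is always at most $2$. Dominated convergence in $s$ gives $\|h-h^\circ\|_\infty\to0$, so $\|h\|_\infty\le1+o(1)$.

**Step 3: the optimized mean.** On $L$ we have $w=cr^2\le r^2$. By (11), under $q$ and the extra randomness,

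$$\mathbb P(J>0)\le N\,\mathbb E_p\gamma\le N\eta^2\nu(L)\to0.$$

Also $0\le\phi(r'-1)-\phi(r-1)\le2\eta/r^2$ on $L$. Therefore

$$\mathbb E_q\Big|\sum_i\phi(r_i'-1)-T\Big|\le2N\eta\,\nu(L)=o(\sqrt N).$$

It follows that $\mathbb E_qh^\circ\to\mathbb E\chi(Z)$. Step 2 and (1) finish the proof. □

### C.2 Gaussian score polynomials

Take $n_0=d$ and $\ell=t$. Put $y=X-t$, which is standard normal under $q$. In place of the products above, define

$$G_\theta=\exp\big(ztX-(1+z^2)t^2/4\big),\qquad H_\theta=\exp\big(-itX\sin\theta+it^2\sin(2\theta)/4\big).$$

Then $G_\theta=W_\theta\overline{H_\theta}$, where $W_\theta$ is the density of $\mathcal N(t\cos\theta,1)$ relative to $\mu$. Since $\sin\theta-\frac14\sin2\theta-\frac\theta2=O(|\theta|^3)$,

$$H_{s/t}\,e^{isd/t}=e^{-iyt\sin(s/t)}+O(|s|^3/t)\quad\text{uniformly in }y.\tag{12}$$

**Proof: upper bound.** The coefficient of $z^n$ in $G_\theta$ is a polynomial in $X$ of degree at most $n$. Thus (10) again defines $v\in V_k$ for large $t$.

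For fixed $s$, we have $\|W_{s/t}-W\|_1\le t(1-\cos(s/t))\to0$. With (12), this gives $\|G_{s/t}e^{-isd/t}-We^{isy}\|_1\to0$. Dominated convergence yields $\|v-W\chi(y)\|_1\to0$, as required. □

**Proof: lower bound.** Define $h$ by (8). It is real because $H_{-\theta}=\overline{H_\theta}$ and $\xi(-s)=\overline{\xi(s)}$. For a polynomial $P$ of degree at most $k$, the Gaussian shift identity gives

$$\mathbb E_\mu[P(X)H_\theta]=e^{t^2(z^2-1)/4}\,\mathbb E_\mu P\big(X+\tfrac t2(z^{-1}-z)\big).$$

The right side is an absolutely convergent series in the powers $z^{-n}$ with $n\le k$. The filter multiplies each such coefficient by $\chi((n-d)/t)$, which is zero for large $t$. Hence $h$ is $k$-invisible.

Fix $R>0$. For $t>R$, substitute $s'=t\sin(s/t)$ to obtain

$$\int_{-R}^Re^{-iyt\sin(s/t)}\xi(s)\,ds=\int e^{-iys'}\xi_t(s')\,ds',$$

where $\xi_t\to\xi\mathbf 1_{[-R,R]}$ in $L^1(\mathbb R)$. By (12),

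$$\limsup_{t\to\infty}\ \sup_y|h-\chi(y)|\le2\int_{|s|>R}|\xi(s)|\,ds.$$

Letting $R\to\infty$ gives $\|h\|_\infty\le1+o(1)$ and $\mathbb E_qh\to\mathbb E\chi(Z)$. Apply (1). □

## D COMPLETE PROOFS: THE REPRESENTATION FRONTIER

**Proof of Theorem 3(a).** Choose $p$ with $\kappa(p\|\nu)\le\alpha$ and $\mathbb E_pf>\Gamma(\alpha)-\epsilon$. Mixing in a little of $\nu$ preserves the score inequality. By convexity and $\kappa(\nu\|\nu)=0$, it also makes $\kappa<\alpha$. Apply Theorem 1(b). □

**Proof of Theorem 3(b).**

**Step 1: finite reduction.** Choose a finitely valued $f'$ with $f\le f'\le f+\epsilon/2$. Call its level sets cells, and discard the $\nu$-null ones. Identify each probability vector on the cells with the law that has those masses and a cellwise constant $\nu$-density.

Let $\mathcal P$ be the compact convex set of these laws satisfying $\mathbb E_pf'\ge\Gamma(\alpha)+\epsilon$. If $S\ge\Gamma(\alpha)+\epsilon$, the episode's empirical cell frequencies lie in $\mathcal P$. If $\mathcal P$ is empty, we may therefore take $h=0$. Assume it is nonempty.

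**Step 2: one function for all of $\mathcal P$.** Every $p\in\mathcal P$ has $\mathbb E_pf>\Gamma(\alpha)$, and hence $\kappa(p\|\nu)>\alpha$. Let $\mathcal A$ be the convex set of cellwise constant functions with $|a|<1$ and $\mathbb E_\nu a=0$.

The maximizer in Proposition 1 is cellwise constant. Multiplying it by constants increasing to one shows that $\kappa(p\|\nu)=\sup_{a\in\mathcal A}\mathbb E_p\phi(a)$ on $\mathcal P$. This function of $p$ is lower semicontinuous, so its minimum over $\mathcal P$ exceeds $\alpha$.

The payoff $\mathbb E_p\phi(a)$ is continuous, affine on the compact convex set $\mathcal P$, and concave on the convex set $\mathcal A$. Under these conditions the minimum and supremum can be exchanged (Sion, 1958). Thus some $a\in\mathcal A$ and $\alpha'\in(\alpha,1]$ satisfy $\mathbb E_p\phi(a)\ge\alpha'$ for all $p\in\mathcal P$. With $T=\sum_i\phi(a(O_i))$, Step 1 gives

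$$S\ge\Gamma(\alpha)+\epsilon\quad\Longrightarrow\quad T/N\in[\alpha',1].$$

**Step 3: the target.** Choose $\chi\in C_c^\infty((\alpha,\infty))$ with $0\le\chi\le1$ and $\chi=1$ on $[\alpha',1]$. Lemma A.2 with $n_0=0$ and $\ell=N$ gives a $k$-invisible function $h_0$.

Since $a$ is bounded away from $-1$, (7) gives $|H_\theta-e^{-i\theta T}|\le C_1N|\theta|^3$ for all $\theta$ and all episodes. Hence

$$|h_0-\chi(T/N)|\le C_1N^{-2}\int|s|^3|\xi(s)|\,ds=:C_2N^{-2}.$$

The function $h=h_0/(1+C_2N^{-2})$ has the required properties with $C=2C_2$. The bound on $e_k(q)$ follows from (1). □

**Proof of Theorem 3(c).** The maximizer for $p$ is $a=\sqrt w/B-1<1$. Thus $\phi(a)=2-2B/\sqrt w$ is a strictly increasing affine function of $f$. Any $p'\ll\nu$ with $\mathbb E_{p'}f>\mathbb E_pf$ therefore satisfies

$$\kappa(p'\|\nu)\ge\mathbb E_{p'}\phi(a)>\mathbb E_p\phi(a)=\kappa(p\|\nu).$$

This proves $\Gamma(\kappa(p\|\nu))=\mathbb E_pf$.

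Now let $dp'/d\nu\propto e^{tf}$ and $\mathbb E_{p'}f=\mathbb E_pf$. Then $\kappa(p'\|\nu)\ge\mathbb E_{p'}\phi(a)=\kappa(p\|\nu)$. If equality holds, $a$ also maximizes (2) for $p'$. That maximizer is unique, because $\phi$ is strictly concave and $p'$ is equivalent to $\nu$.

Since $a<1$, the decomposition (3) for $p'$ then gives $e^{tf}\propto(1+a)^2\propto(\lambda-f)^{-2}$ almost surely. The strictly concave function $y\mapsto ty+2\log(\lambda-y)$ takes each value at most twice. Hence $f$ takes at most two values almost surely. □
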